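\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\widehat{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\title{Computational Lower Bounds for Distribution-Free Prediction\\ with Conditional Coverage}
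\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction interval has conditional coverage over a class of groups if, for every data distribution, it contains the response with probability $1-\alpha$ inside each group of mass at least $\delta$. This can be arranged trivially by running conformal prediction at level $\alpha\delta$, at the price of long intervals. Barber, Cand\`es, Ramdas and Tibshirani showed that the price disappears with $\widetilde O(d/\delta)$ samples when the groups are halfspaces or balls in $\R^d$. They left open whether such intervals can be computed efficiently.

We show that they cannot. Under subexponential hardness of Continuous LWE, there is a homoscedastic distribution on which every polynomial-time method with halfspace-conditional coverage is asymptotically \emph{no better than the trivial one}.

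For standard Gaussian covariates we find the sharp tradeoff. With a sample size between $d^k$ and $d^{k+1}$, an efficient Statistical Query method can raise the trivial level by a factor of at most $1/\theta_k$, where $\theta_k$ is the outermost weight of the $k$-point Gauss--Hermite quadrature. A spectral method, valid for all distributions, attains this factor as $\delta\to0$. Nothing is gained below $d^2$ samples, and removing the dependence of the length on $\delta$ takes $d^{(1/2+o(1))\ln(1/\delta)}$ samples. When the groups are slabs, we also obtain cryptographic hardness with Gaussian covariates.
\end{abstract}

\section{Introduction}

\subsection{Background and Overview}

Conformal prediction~\cite{VGS05} turns any regression fit into intervals $\C(X)$ that contain the response $Y$ with probability $1-\alpha$, whatever distribution generated the data. The guarantee is an average over $X$, so it allows the intervals to fail for an entire subpopulation. Coverage conditional on each value of $X$ would repair this, but it forces infinite expected length~\cite{Vov12,LW14}.

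Barber, Cand\`es, Ramdas and Tibshirani~\cite{BCRT21} studied the natural compromise. Fix a class $\cG$ of subsets of $\R^d$, called groups. A method is \emph{$(\alpha,\delta,\cG)$-valid} if, for every data distribution,
\begin{equation}\label{eq:valid}
\Pr\big[Y\notin \C(X)\mid X\in G\big]\le\alpha
\qquad\text{for all $G\in\cG$ with $\Pr[X\in G]\ge\delta$.}
\end{equation}
The aim is a valid method whose intervals are short on well-behaved distributions. The most favorable case is a \emph{location model} $Y=\mu(X)+\xi$, with noise $\xi$ independent of $X$. There, an oracle's interval has the same coverage on every group. Write $\Lambda(r)$ for the least length of a set containing $\xi$ with probability $1-r$.

\paragraph{The Trivial Method.}
Marginal coverage $1-\alpha\delta$ implies~\eqref{eq:valid} for every $\cG$. One can save some length by also returning the empty set with a probability $\tau$, and lowering the level to compensate. The resulting length is $L_\alpha(\delta)$, where
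\begin{equation}\label{eq:L}
L_\alpha(\beta)=\inf_{0\le\tau\le\alpha}\;(1-\tau)\,\Lambda\Big(\beta\cdot\frac{\alpha-\tau}{1-\tau}\Big).
\end{equation}
The oracle's length is $L_\alpha(1)$. As $\delta\to0$, the ratio of the two grows like $\sqrt{\log(1/\delta)}$ for Gaussian noise, and polynomially in $1/\delta$ for noise with power-law tails. We measure every method on this scale, from $\beta=\delta$ (trivial) to $\beta=1$ (oracle).

\paragraph{The Statistical Picture.}
Two results of~\cite{BCRT21} describe what is possible with unlimited computation. If $\cG$ contains all measurable sets and $X$ has no atoms, every valid method has length at least $L_\alpha(\delta)$. If $\cG$ has VC dimension $O(d)$, as halfspaces, balls and slabs do, then $\widetilde O(d/\delta)$ samples suffice to approach the oracle. The second result uses a method that takes a worst case over all groups, and efficient computation is left there as an open problem.

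\begin{question}\label{q:main}
Is there a polynomial-time method that is valid for halfspaces, balls or slabs, and improves on the trivial method in location models?
\end{question}

A negative answer could rest on an unusual covariate distribution. So we also ask about the most standard one.

\begin{question}\label{q:gauss}
How short can the intervals of an efficient valid method be when $X$ happens to be $N(0,I)$?
\end{question}

\subsection{Our Results}

We answer Question~\ref{q:main} negatively under a lattice assumption. For Question~\ref{q:gauss} we prove a Statistical Query (SQ) lower bound and give a matching algorithm. All the lower bounds allow the method to be tailored to the location model on which its length is measured. In particular it may know $\mu$ and the law of $\xi$. The bounds for halfspaces hold for balls as well (Remark~\ref{rem:balls}).

\paragraph{Hardness for All Polynomial-Time Methods.}
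Our first result uses the Continuous Learning with Errors (CLWE) problem~\cite{BRST21}. The formal version is Theorem~\ref{thm:crypto}(a).

\begin{theorem}[Efficient Methods Are Trivial]\label{thm:i-half}
Assume that CLWE in dimension $m$ is hard for circuits of size $2^{m^{0.51}}$. There is a covariate distribution on $\R^d$ with the following property. For every constant $\eps>0$ and every $\delta\ge1/\poly(d)$, each polynomial-time method that is valid for halfspaces has expected length at least $L_{\alpha+\eps}((1+\eps)\delta)$ in location models with these covariates.
\end{theorem}

Up to $\eps$, this is the bound that~\cite{BCRT21} prove for the class of all measurable sets. In the worst case, then, an efficient method gains nothing from restricting the groups to halfspaces.

The covariates in Theorem~\ref{thm:i-half} are polynomial features of a Gaussian. For slabs, the groups behind the worst-slab coverage diagnostic of~\cite{CGD21}, a plain Gaussian is enough (Theorem~\ref{thm:crypto}(b)).

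\begin{theorem}[Slabs with Gaussian Covariates]\label{thm:i-slab}
Assume that CLWE is hard for polynomial-size circuits. For $X\sim N(0,I)$ and $\delta\ge1/\poly(d)$, each polynomial-time method that is valid for slabs has expected length at least $L_{\alpha+\eps}(\delta d^{\eps})$. Under the assumption of Theorem~\ref{thm:i-half}, the bound improves to $L_{\alpha+\eps}(\delta\ln d)$.
\end{theorem}

\paragraph{The Sharp Tradeoff for Gaussian Covariates.}
Let $\theta_k$ be the weight of the largest node in the $k$-point Gauss--Hermite quadrature. Thus
\[
\theta_1=1,\qquad\theta_2=\tfrac12,\qquad\theta_3=\tfrac16,\qquad\theta_4\approx0.046,\qquad \theta_k=e^{-(2+o(1))k}.
\]
In the next two results, stated formally as Theorems~\ref{thm:sq} and~\ref{thm:alg}, the parameters $k,\alpha,\delta,\eps$ are fixed and $d\to\infty$.

\begin{theorem}[SQ Lower Bound]\label{thm:i-sq}
For $X\sim N(0,I)$, an SQ method that is valid for halfspaces and has sample size at most $d^{k+1-\eps}$ either makes $2^{d^{\Omega(1)}}$ queries or has expected length at least $L_{\alpha+\eps}((1+\eps)\delta/\theta_k)$.
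\end{theorem}

\begin{theorem}[Matching Algorithm]\label{thm:i-alg}
Let $\delta$ be small enough in terms of $k$ and $\eps$. There is a polynomial-time method that uses $\widetilde O(d^k)$ samples and is valid for halfspaces. For $X\sim N(0,I)$, symmetric unimodal noise and a consistent regression fit, its expected length is at most $L_\alpha((1-\eps)\delta/\theta_k)+\eps$.
\end{theorem}

The tradeoff is therefore a staircase with steps at the integer powers of $d$. Below $d^2$ samples the trivial method is optimal. At $d^2$ its level can be doubled, and at $d^3$ it can be multiplied by six. With unlimited computation, $\widetilde O(d/\delta)$ samples already give the full factor $1/\delta$.

We also locate the top of the staircase (Corollary~\ref{cor:threshold}). With $d^{c\ln(1/\delta)}$ samples, the best value of $\beta$ is $\delta^{1-2c+o(1)}$ for $c<1/2$, and it is bounded away from zero for $c>1/2$. For slabs, the SQ lower bound shows that $\beta=\Omega(1)$ requires $d^{\Omega(1/\delta^2)}$ samples.

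\subsection{Our Approach and Techniques}

\paragraph{Generic Lower Bound.}
Run the method on a location model, and mark the $\beta$-fraction of noise values that it misses most often. Now alter the covariates so that some group consists almost entirely of marked points. If the group captures a $\theta$-fraction of the marked points and $\beta\theta\ge\delta$, the method must cover it. If the method also cannot notice the alteration, it must cover the marked points in the original model. This forces length $L_\alpha(\delta/\theta)$. The task is thus to make $\theta$ as large as possible while keeping the group hidden.

\paragraph{Hiding a Group with CLWE.}
CLWE hides a periodic pattern along a secret direction. We place marked and unmarked points in alternate stripes of this pattern. Each stripe is a slab. The union of the central marked stripes is a halfspace in polynomial features, and it has $\theta=1-o(1)$.

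\paragraph{Hiding a Halfspace in a Gaussian.}
We use the hidden-direction distributions of~\cite{DKS17}, which reduce the task to a moment problem on the line. The $k$-point Gauss--Hermite rule has an atom of weight $\theta_k$ at its largest node and no mass beyond it. We shift the rule slightly to the right for marked points and slightly to the left for the others. The half-line starting at that node then contains only marked points. The rule matches $2k-1$ Gaussian moments. Two distant atoms of negligible weight supply two more, which is what makes the exponent tight.

\paragraph{The Algorithm.}
We try a short interval. We then check, by two eigenvalue computations, that the covariates have nearly Gaussian moments up to degree $2k$, both overall and among the points the interval misses. If they do, a halfspace that contains very few points can contain little more than a $\theta_k$-fraction of the missed ones. If the check fails, we fall back on a trivial interval.

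\subsection{Related Work}

Conditional guarantees can be computed efficiently for an explicit list of groups~\cite{Vov12,JNRR23}, and for a finite-dimensional linear space of reweightings~\cite{GCC25}. Neither covers the indicators of all halfspaces. Statistical limits for classes of bounded VC dimension are studied in~\cite{BCRT21,ACDK24}. The computational problem in~\cite{GSSV25} is a different one: minimizing the volume of a high-dimensional set under marginal coverage. SQ lower bounds for robust confidence sets appear in~\cite{DGKL26}.

Auditing subgroup fairness and achieving multicalibration are closely tied to agnostic learning~\cite{KNRW18,HKRR18}. The nearest result to ours is that of Hsu, Huang and Juba~\cite{HHJ24}, who derive from CLWE the hardness of auditing halfspace subgroups under Gaussian data. These works concern detecting or removing discrepancies between groups. A prediction interval may ignore discrepancies and simply be wider, and our question is how much wider it must be. We know of no earlier computational lower bound on the length needed for~\eqref{eq:valid}.

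Several of our tools are borrowed. Diakonikolas, Kane and Stewart~\cite{DKS17} introduced the hidden-direction construction, the correlation bound in Fact~\ref{fact:dks}, and smoothed Gauss--Hermite rules as hard instances. Pairs of nearly disjoint moment-matching laws appear in~\cite{BLPR19}. Turning a periodic pattern into a halfspace by polynomial features is the method of~\cite{DKMR22,Tie23}. Proposition~\ref{prop:length} is a version of the final step in the lower bound of~\cite{BCRT21}. Checking moments to certify a property of all halfspaces comes from testable learning~\cite{RV23,GKK23}. Exponents that are roughly logarithmic in the mass of a halfspace also arise in other Gaussian learning problems~\cite{DKKTZ22,DRZ24,KSV24}.

\subsection{Discussion and Future Directions}

Small VC dimension is not enough to make a class of groups usable for conditional coverage, and it would be useful to know which property is. Our results also have limits. For halfspaces with Gaussian covariates, the lower bound is proved only for SQ methods. Theorems~\ref{thm:i-sq} and~\ref{thm:i-alg} treat $k$ and $\delta$ as constants. For slabs, we do not give a matching algorithm.

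\subsection{Organization}

Section~\ref{sec:prelim} contains definitions and standard facts. Section~\ref{sec:generic} reduces length lower bounds to hiding a group. Sections~\ref{sec:crypto} and~\ref{sec:sq} prove the cryptographic and SQ lower bounds. Section~\ref{sec:alg} gives the algorithm.

\section{Definitions and Preliminaries}\label{sec:prelim}

\subsection{Notation and Basic Facts}

We write $\cH$ for the halfspaces $\{x:v\cdot x\ge t\}$ in $\R^d$ and $\cS$ for the slabs $\{x:s\le v\cdot x\le t\}$. The Gaussian tail is $\tail(t)=\Pr[N(0,1)\ge t]$. The correlation of $Q$ and $Q'$ relative to $P$ is $\chi_P(Q,Q')=\E_P[\frac{dQ}{dP}\frac{dQ'}{dP}]-1$, and $\chi^2(Q,P)=\chi_P(Q,Q)$. Unless we say otherwise, $o(1)$ refers to $d\to\infty$.

Let $z_1<\dots<z_k$ be the zeros of the Hermite polynomial $He_k$. The Gauss--Hermite rule $\nu_k$ is a symmetric probability distribution on these nodes, with positive weights $\lambda_1,\dots,\lambda_k$. By definition $\theta_k=\lambda_k$.

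\begin{fact}[see~\cite{Sze39}]\label{fact:gh}
\leavevmode
\begin{itemize}
\item[(i)] $\nu_k$ has the moments of $N(0,1)$ up to degree $2k-1$. Its moment of degree $2k$ is smaller than the Gaussian one by $k!$.
\item[(ii)] (Chebyshev--Markov--Stieltjes.) For each $i$ there are polynomials $p_i^-\le\mathbf 1_{(z_i,\infty)}$ and $p_i^+\ge\mathbf 1_{[z_i,\infty)}$, of degree at most $2k-2$, with Gaussian means $\sum_{j>i}\lambda_j$ and $\sum_{j\ge i}\lambda_j$.
\item[(iii)] The nodes lie in $[-2\sqrt k,2\sqrt k]$ and are at least $\pi/\sqrt{k+1/2}$ apart. If $R<2\sqrt k$, every open subinterval of $[-R,R]$ of length $\pi/\sqrt{k-R^2/4}$ contains a node.
\end{itemize}
\end{fact}

The spacing bounds are Sturm comparison for $u''+(k+\frac12-\frac{z^2}{4})u=0$, which is solved by $e^{-z^2/4}He_k(z)$. Part (ii) gives
\begin{equation}\label{eq:cms}
\tail(z_{i+1})\le\sum_{j>i}\lambda_j\le\tail(z_i)\qquad(1\le i<k).
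\end{equation}
By (iii), both $z_{k-1}$ and $z_k$ are $(2+o(1))\sqrt k$ as $k\to\infty$. Hence $\theta_k=e^{-(2+o(1))k}$. Also, $[-2,2]$ contains at most $3\sqrt k$ nodes, and they carry mass at least $3/4$ by Chebyshev's inequality. Hence
\begin{equation}\label{eq:maxweight}
\max_i\lambda_i\ge1/(4\sqrt k).
\end{equation}

\subsection{Formal Problem Definitions}

\begin{definition}[Valid Methods]
A \emph{method} is a randomized map from $n$ labeled samples to a jointly measurable family of sets $\C(x)\subseteq\R$. It is \emph{$(\alpha,\delta,\cG)$-valid} if~\eqref{eq:valid} holds for every distribution on $\R^d\times\R$. The probability is over the sample, the method's coins and an independent test point. A method runs in \emph{polynomial time} if $n=\poly(d)$ and, given the sample and $(x,y)$, it decides whether $y\in\C(x)$ in $\poly(d)$ time.
\end{definition}

\begin{definition}[Location Models]
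A \emph{location model} $P$ is the law of $(X,\mu(X)+\xi)$, where $\xi$ is independent of $X$ and has a density. It is \emph{efficient} if $X$ and $\xi$ can be sampled, and $\mu$ evaluated, in $\poly(d)$ time. The \emph{length} of a method on $P$ is the expected Lebesgue measure of $\C(X)$ when all data come from $P$.
\end{definition}

By the Neyman--Pearson lemma,
\begin{equation}\label{eq:np}
\Lambda(r)=\inf\Big\{\int(1-g(u))\,du\;:\;0\le g\le1,\ \E\,g(\xi)\le r\Big\}.
\end{equation}
The function $L_\alpha(\beta)$ of~\eqref{eq:L} is nonincreasing in $\alpha$ and in $\beta$. Whenever it appears, we assume $0<\alpha<1$ and $0<\beta\le1$.

\subsection{Statistical Queries and Continuous LWE}

\begin{definition}[SQ Methods~\cite{Kea98,FGRVX17}]
A query is a function $q:\R^d\times\R\to[0,1]$. If $p=\E_Q\,q$, a \emph{legal} answer of $\VSTAT(n)$ for $Q$ is any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. An \emph{SQ method with sample size $n$} makes adaptive queries to $\VSTAT(n)$ and then outputs $\C$. It is valid if~\eqref{eq:valid} holds for every distribution and every oracle giving legal answers. We measure its length on $P$ with exact answers.
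\end{definition}

For a law $A$ on $\R$ and a unit vector $v\in\R^d$, let $N_v^A$ be the product of $A$ along $v$ and a standard Gaussian on $v^\perp$.

\begin{fact}[Correlation Lemma of~\cite{DKS17}]\label{fact:dks}
If $A$ has the moments of $N(0,1)$ up to degree $j$, then $|\chi_{N(0,I)}(N_v^A,N_{v'}^A)|\le|v\cdot v'|^{j+1}\chi^2(A,N(0,1))$ for all unit vectors $v,v'$.
\end{fact}

\begin{definition}[CLWE~\cite{BRST21}]
We are given independent samples $(x,\psi)$ with $x\sim N(0,I_m)$. In the \emph{null} case, $\psi$ is uniform on $[0,1)$ and independent of $x$. In the \emph{planted} case,
\[
\psi=\sqrt m\,(v\cdot x)+e \bmod 1,\qquad e\sim N(0,m^{-2}),
\]
for one uniformly random unit vector $v$. CLWE is \emph{polynomially hard} if all circuits of size $\poly(m)$ distinguish the cases with advantage $o(1)$. It is \emph{subexponentially hard} if the same holds for size $2^{m^{0.51}}$.
\end{definition}

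These parameters are covered by the quantum reduction of~\cite{BRST21} from approximating worst-case lattice problems within polynomial factors; see~\cite{GVV22} for reductions from LWE. Subexponential assumptions of this kind are also used in~\cite{DKMR22,Tie23}. As is usual for CLWE, we describe reductions in real arithmetic.

\section{Generic Lower Bound: From Hidden Groups to Long Intervals}\label{sec:generic}

Fix a method and a location model $P$. Both of our lower bounds control the following function of the noise.

\begin{definition}[Profile and Selectors]
The \emph{profile} of the method is $a(u)=\Pr[\mu(X)+u\notin\C(X)]$, where $\C$ is trained on $P$ and $X$ is a fresh covariate from $P$. A \emph{$\beta$-selector} is a random bit $b$, generated from $\xi$ and private coins, with $\Pr[b=1]=\beta$. We let $\Top_\beta(a)$ be the maximum of $\E[a(\xi)\mid b=1]$ over all $\beta$-selectors.
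\end{definition}

The maximum is attained by selecting the largest values of $a(\xi)$, with ties broken at random.

\begin{proposition}\label{prop:length}
If $\Top_\beta(a)\le\alpha$, then the length of the method on $P$ is at least $L_\alpha(\beta)$.
\end{proposition}

\begin{proof}
By Fubini's theorem the length is $\int(1-a(u))\,du$. Let $\tau\ge0$ be the threshold of the optimal selector. Then
\[
\Top_\beta(a)=\tau+\E(a(\xi)-\tau)_+/\beta\le\alpha,
\]
and in particular $\tau\le\alpha$. The function $g=(a-\tau)_+/(1-\tau)$ takes values in $[0,1]$ and has $\E\,g(\xi)\le\beta(\alpha-\tau)/(1-\tau)$. Moreover $1-a\ge1-\max(a,\tau)=(1-\tau)(1-g)$. Integrating and using~\eqref{eq:np} gives the claim.
\end{proof}

To bound $\Top_\beta(a)$, we apply validity to a different distribution.

\begin{definition}[Planted Distribution]\label{def:planted}
Given a $\beta$-selector and two laws $D^0,D^1$ on $\R^d$, draw $\xi$ and $b$, then draw $X\sim D^b$, and set $Y=\mu(X)+\xi$. The law of $(X,Y)$ is the \emph{planted distribution}.
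\end{definition}

\begin{lemma}\label{lem:planted}
Let $G$ be a disjoint union of groups $G_j\in\cG$, each with $\beta D^1(G_j)\ge\delta$. An $(\alpha,\delta,\cG)$-valid method, trained and tested on the planted distribution, satisfies
\[
\Pr\big[Y\notin\C(X)\mid b=1,\ X\in G\big]\le\alpha+D^0(G)/\delta .
\]
\end{lemma}

\begin{proof}
Each $G_j$ has mass at least $\delta$. Summing~\eqref{eq:valid} over $j$ gives
\[
\Pr[Y\notin\C(X),\ X\in G]\le\alpha\Pr[X\in G]\le\alpha\beta D^1(G)+D^0(G).
\]
Divide by $\Pr[b=1,X\in G]=\beta D^1(G)\ge\delta$.
\end{proof}

\begin{remark}\label{rem:balls}
An open halfspace is an increasing union of balls. So validity for balls implies~\eqref{eq:valid} for every halfspace that has mass greater than $\delta$ and a boundary of mass zero. We only use halfspaces of this kind, so our lower bounds for $\cH$ also hold for balls.
\end{remark}

\section{Cryptographic Lower Bounds for Halfspaces and Slabs}\label{sec:crypto}

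Here we prove Theorems~\ref{thm:i-half} and~\ref{thm:i-slab}, in the following form.

\begin{theorem}\label{thm:crypto}
Fix $\alpha,\eps\in(0,1)$ and let $\delta=\delta(d)\ge1/\poly(d)$. The bounds below hold for every polynomial-time method, every efficient location model with the stated covariates, and all large $d$.
\begin{itemize}
\item[(a)] Suppose CLWE is subexponentially hard. There is an efficiently samplable covariate law without atoms, depending only on $d$, for which $(\alpha,\delta,\cH)$-valid methods have length at least $L_{\alpha+\eps}((1+\eps)\delta)$.
\item[(b)] Let $X\sim N(0,I_d)$. Then $(\alpha,\delta,\cS)$-valid methods have length at least $L_{\alpha+\eps}(\delta d^\eps)$ if CLWE is polynomially hard, and at least $L_{\alpha+\eps}(\delta\ln d)$ if it is subexponentially hard.
\end{itemize}
\end{theorem}

\subsection{The Hidden Stripes}

Let $J_1=[\frac18,\frac38]$ and $J_0=[\frac58,\frac78]$. In planted CLWE with secret $v$, let $D_v^b$ be the law of $x$ given $\psi\in J_b$. Write $w=\sqrt m\,(v\cdot x)$, and for integers $j$ and real $T\ge1$ define
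\[
S_j=\{x:j\le w\le j+\tfrac12\},\qquad G_T=\bigcup_{|j|\le T\sqrt m+1}S_j .
\]

\begin{lemma}\label{lem:stripes}
For large $m$ we have $D_v^0(G_T)\le e^{-\Omega(m^2)}$ and $D_v^1(G_T)\ge1-10\tail(T)-e^{-\Omega(m^2)}$. For fixed $T$, each stripe of $G_T$ has $D_v^1(S_j)=\Omega(1/\sqrt m)$.
\end{lemma}

\begin{proof}
Since $w\sim N(0,m)$, the law of $\psi$ tends to the uniform one, so $\Pr[\psi\in J_b]\ge1/5$. Conditioning on this event therefore increases probabilities by a factor of at most $5$.

We have $|e|<1/8$ except with probability $e^{-\Omega(m^2)}$. In that case $\psi\in J_0$ puts $x$ in no stripe, while $\psi\in J_1$ puts $x$ in some stripe. That stripe belongs to $G_T$ unless $|w|>T\sqrt m$, which has probability $2\tail(T)$. This proves the first two bounds.

For the last, the event that $w-j\in[\frac3{16},\frac5{16}]$ and $|e|\le\frac1{16}$ implies both $x\in S_j$ and $\psi\in J_1$. It has probability $\Omega(1/\sqrt m)$.
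\end{proof}

\subsection{Proof of Theorem~\ref{thm:crypto}}

In each case we choose $m$, $T$, $\beta$ and an embedding $F:\R^m\to\R^d$. The covariate law is that of $F(x)$ for $x\sim N(0,I_m)$. We identify $D_v^b$ with its image under $F$.

For (a), take $m=\lfloor(\ln d)^{1.99}\rfloor$, $T=\ln m$ and $\beta=(1+\eps)\delta$. The polynomial
\[
-\prod_{|j|\le T\sqrt m+1}(w-j)(w-j-\tfrac12)
\]
is nonnegative exactly on $G_T$, and has degree $\ell=O(\sqrt m\log m)$ in $x$. Let $F(x)$ list all monomials of degree at most $\ell$, padded with zeros. There are at most $(m+1)^\ell\le d$ of them. Under $F$, the set $G_T$ becomes a single halfspace, and $\beta D_v^1(G_T)>\delta$ for large $d$.

For (b), let $F$ append $d-m$ independent standard Gaussians, and fix $T$ with $10\tail(T)\le\eps/4$. Under polynomial hardness take $m=\lfloor d^\eps\rfloor$ and $\beta=\delta d^\eps$. Under subexponential hardness take $m=\lfloor(\ln d)^{1.99}\rfloor$ and $\beta=\delta\ln d$. Now $G_T$ is a disjoint union of slabs. Each has $\beta D_v^1(S_j)\ge\delta$, since $\beta/(\delta\sqrt m)\to\infty$.

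In all cases Lemma~\ref{lem:planted} applies to $G_T$, we have $e^{-\Omega(m^2)}/\delta=o(1)$, and the hardness assumption covers circuits of size $\poly(d)$. By Proposition~\ref{prop:length}, it remains to show that $\Top_\beta(a)\le\alpha+\eps$.

\paragraph{An Efficient Selector.}
Given $\xi$, estimate $a(\xi)$ by the frequency $\widehat a$ of misses in $d$ independent simulations of the method on $P$. Set $b=1$ on the top $\beta$-fraction of the values of $\widehat a$. The threshold and the tie-breaking probability are wired into the circuit.

This rule maximizes $\E[\widehat a\mid b=1]$, and $\widehat a$ is unbiased given $\xi$. Comparing with the optimal selector for $a$ gives $\E[\widehat a\mid b=1]\ge\Top_\beta(a)$. By Hoeffding's inequality, $|\widehat a-a(\xi)|>\eps/4$ has probability $e^{-\Omega(d)}=o(\beta)$. Hence
\begin{equation}\label{eq:null}
\E[a(\xi)\mid b=1]\ge\Top_\beta(a)-\eps/4-o(1).
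\end{equation}

\paragraph{The Distinguisher.}
To make one training point, draw $(\xi,b)$. Read CLWE samples until one has $\psi\in J_b$, and output $X=F(x)$ and $Y=\mu(X)+\xi$. Make a test point in the same way, but redraw $(\xi,b)$ until $b=1$. Accept if the method misses the test point. Stopping each loop after $\poly(d)$ steps changes the acceptance probability by $o(1)$.

In the null case, $x$ is a standard Gaussian independent of $(\xi,b)$. So the training data come from $P$, and the acceptance probability is the left side of~\eqref{eq:null}.

In the planted case, the data come from the planted distribution of $D_v^0$ and $D_v^1$. By Lemmas~\ref{lem:planted} and~\ref{lem:stripes}, for every $v$ the acceptance probability is at most
\[
\alpha+D_v^0(G_T)/\delta+\big(1-D_v^1(G_T)\big)\le\alpha+\eps/4+o(1).
\]
By hardness, the two probabilities differ by $o(1)$. Thus $\Top_\beta(a)\le\alpha+\eps/2+o(1)$. \qed

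\section{SQ Lower Bound for Gaussian Covariates}\label{sec:sq}

We now prove Theorem~\ref{thm:i-sq}, together with its counterpart for slabs.

\begin{theorem}\label{thm:sq}
Fix $k\ge1$, $\alpha,\delta\in(0,1)$ and $\eps\in(0,1/4]$, and let $d$ be large. Let $P$ be a location model with $X\sim N(0,I_d)$. Consider an SQ method that makes at most $\exp(d^{\eps/(2k+2)})$ queries to $\VSTAT(n)$, where $n\le d^{k+1-\eps}$.
\begin{itemize}
\item[(a)] If it is $(\alpha,\delta,\cH)$-valid, its length on $P$ is at least $L_{\alpha+\eps}((1+\eps)\delta/\theta_k)$.
\item[(b)] If it is $(\alpha,\delta,\cS)$-valid, its length on $P$ is at least $L_{\alpha+\eps}(5\delta\sqrt k)$.
\end{itemize}
\end{theorem}

For (a), put $I=[z_k,\infty)$ and $\theta=\theta_k$. For (b), let $z_i$ be a node of largest weight. Let $I$ be a bounded closed interval of positive length that has left endpoint $z_i$ and contains no other node, and put $\theta=\lambda_i$. The theorem rests on the following pair of laws on the line.

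\begin{proposition}\label{prop:pair}
For every $\zeta\in(0,1)$ there are laws $A_0,A_1$ on $\R$ such that:
\begin{itemize}
\item[(i)] both have the moments of $N(0,1)$ up to degree $2k+1$;
\item[(ii)] both have finite $\chi^2$-divergence from $N(0,1)$;
\item[(iii)] $A_0(I)\le\zeta$ and $A_1(I)\ge\theta-\zeta$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $\beta=(1+\eps)\delta/\theta$. In case (b), $\beta\le5\delta\sqrt k$ by~\eqref{eq:maxweight}. So by Proposition~\ref{prop:length} it suffices to show $\Top_\beta(a)\le\alpha+\eps$.

Choose $\zeta\le\eps\delta/2$ with $\beta(\theta-\zeta)>\delta$, and take $A_0,A_1$ from Proposition~\ref{prop:pair}. They do not depend on $d$. Let $K\ge1$ bound their $\chi^2$-divergences. Let $b$ be an optimal $\beta$-selector for $a$, and let $Q_v$ be the planted distribution with $D^b=N_v^{A_b}$.

Under $Q_v$, the law of $X$ given $\xi$ is $N_v^A$, where $A$ is a mixture of $A_0$ and $A_1$ that depends only on $\xi$. The noise has the same law under $P$ and $Q_v$. Apply Fact~\ref{fact:dks} for each value of $\xi$, use the convexity of $\chi^2$, and average. This gives
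\begin{equation}\label{eq:corr}
|\chi_P(Q_v,Q_{v'})|\le K|v\cdot v'|^{2k+2}.
\end{equation}

\emph{Step 1: each query rules out few directions.} This step is the standard correlation argument of~\cite{FGRVX17}. Fix a query $q$, and write $p=\E_P\,q$ and $p_v=\E_{Q_v}q$. If $p$ is not a legal answer for $Q_v$, then
\[
\Var_P(q)\le p(1-p)\le p_v(1-p_v)+|p_v-p|\le2n(p_v-p)^2 .
\]
Let $V$ be the set of such $v$ for which $p_v-p$ has a given sign, and suppose it has measure $\omega>0$ on the sphere. Then $\Var_P(q)>0$, because $Q_v\ll P$. By Cauchy--Schwarz,
\[
\frac{\Var_P(q)}{2n}\le\big(\E_{v\in V}[p_v-p]\big)^2\le\Var_P(q)\cdot\E_{v,v'\in V}\,\chi_P(Q_v,Q_{v'}).
\]
For fixed $v$, the set $\{v':|v\cdot v'|>\rho\}$ has measure at most $2e^{-d\rho^2/2}$. So~\eqref{eq:corr} gives
\[
1/(2n)\le K\rho^{2k+2}+2Ke^{-d\rho^2/2}/\omega .
\]
Taking $\rho^{2k+2}=1/(4Kn)$ yields $\omega\le8Kn\,e^{-d\rho^2/2}\le\exp(-\Omega(d^{\eps/(k+1)}))$.

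\emph{Step 2: validity transfers to the run on $P$.} Let $\C$ be the output when every query $q$ is answered by $\E_P\,q$. For $Q_v$, use the oracle that answers $\E_P\,q$ when this is legal and $\E_{Q_v}q$ otherwise. Fix the coins of the method. By Step 1 and a union bound over the queries of the run on $P$, the run on $Q_v$ also outputs $\C$ for all but an $o(1)$ fraction of $v$. Apply Lemma~\ref{lem:planted} to the group $G_v=\{x:v\cdot x\in I\}$ and average over uniform $v$:
\begin{equation}\label{eq:transfer}
\E_v\Pr_{Q_v}\big[Y\notin\C(X)\mid b=1,\ X\in G_v\big]\le\alpha+\eps/2+o(1).
\end{equation}

\emph{Step 3: the test point looks Gaussian.} In~\eqref{eq:transfer}, the three objects $\C$, $\xi$ and $X$ are independent. The noise has its law given $b=1$. The covariate has law $\E_v N_v^{A}$, where $A$ is $A_1$ conditioned on $I$.

This law is rotation invariant. Its squared norm is distributed as $W+Z^2$, where $W$ is chi-squared with $d-1$ degrees of freedom and $Z\sim A$ is independent of $W$. The standard Gaussian has the same description with $Z\sim N(0,1)$. The density of $W$ is unimodal and at most $O(1/\sqrt d)$, so a shift by $s\ge0$ moves its law by $O(s/\sqrt d)$ in total variation. As $A$ does not depend on $d$, the law of $X$ is within $o(1)$ of $N(0,I_d)$.

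The left side of~\eqref{eq:transfer} is therefore $\Top_\beta(a)+o(1)$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pair}}

Let $R$ be large and put $\eta=k!/R^{2k}$. Let $\nu^0$ and $\nu^1$ be $\nu_k$ shifted by $-1/R$ and $+1/R$. Let $U_R$ be uniform on $\{-R,R\}$, and set
\[
B_b=(1-\eta)\,\nu^b+\eta\, U_R .
\]
As $R\to\infty$, the term $\eta U_R$ contributes $o(1)$ to each moment of degree below $2k$. It contributes $k!$ in degree $2k$ and zero in degree $2k+1$. By Fact~\ref{fact:gh}(i) and the symmetry of $\nu_k$, all moments of $B_b$ up to degree $2k+1$ tend to the Gaussian ones. For large $R$ we also have $\nu^0(I)=0$, while $\nu^1$ gives mass $\theta$ to the interior of $I$.

Next we make the match exact. A Vandermonde matrix is invertible, so there is a unique signed measure $M_b$ on the $2k+2$ nodes of $\nu_{2k+2}$ such that
\[
B_b'=(1-\zeta/3)B_b+(\zeta/3)M_b
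\]
has the Gaussian moments of degrees $0,\dots,2k+1$. As $R\to\infty$, these moments of $M_b$ tend to the Gaussian ones. So its weights tend to those of $\nu_{2k+2}$, which are positive. Fix $R$ so large that $M_0$ and $M_1$ are probability measures and $\eta\le\zeta/3$. Then $B_0'(I)\le2\zeta/3$, and $B_1'$ gives mass at least $\theta-2\zeta/3$ to the interior of $I$.

Finally we smooth, as in~\cite{DKS17}. Let $A_b$ be the law of $\sqrt{1-\sigma^2}\,Z+\sigma Z'$, where $Z\sim B_b'$ and $Z'\sim N(0,1)$ are independent. Each moment of $A_b$ depends only on moments of $Z$ of no higher degree, so (i) holds. Each $A_b$ is a finite mixture of Gaussians of variance $\sigma^2<1$, so (ii) holds. As $\sigma\to0$, $A_b$ converges weakly to $B_b'$. Since $I$ is closed, (iii) holds for small $\sigma$. \qed

\section{A Matching Algorithm for Halfspace-Conditional Coverage}\label{sec:alg}

The performance of our method is governed by a one-dimensional quantity. Let $h_0,\dots,h_k$ be the orthonormal Hermite polynomials. Let $\cM_k(\zeta)$ be the set of laws on $\R$ under which the matrix $(\E[h_ih_j])_{0\le i,j\le k}$ is within $\zeta$ of the identity in operator norm. As $\zeta\to0$, the moments of such laws up to degree $2k$ tend uniformly to the Gaussian ones. Define
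\[
\Gamma_k(\delta,\zeta)=\sup_{A,B\in\cM_k(\zeta)}\ \sup_{t\in\R}\ \frac{A([t,\infty))}{\max\{\delta,\,B([t,\infty))\}},
\qquad
\Gamma_k(\delta)=\lim_{\zeta\downarrow0}\Gamma_k(\delta,\zeta).
\]
Clearly $1\le\Gamma_k(\delta)\le1/\delta$.

\begin{theorem}\label{thm:alg}
Fix $k\ge1$ and $\alpha,\delta,\eps\in(0,1)$. There is a method that takes a predictor $\widehat\mu$, fixed in advance, and $O(d^k\log^2d)$ samples, and runs in $\poly(d)$ time apart from evaluating $\widehat\mu$. It has the following properties.
\begin{itemize}
\item[(a)] It is $(\alpha,\delta,\cH)$-valid for every $\widehat\mu$.
\item[(b)] Let $P$ be a location model with $X\sim N(0,I_d)$, whose noise has a fixed symmetric unimodal density with $\E|\xi|<\infty$. If $\E|\widehat\mu(X)-\mu(X)|=o(1)$, then for large $d$ the length on $P$ is at most $L_\alpha((1-\eps)/\Gamma_k(\delta))+\eps$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:i-alg} follows from this and part (i) of the next lemma, after rescaling $\eps$.

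\subsection{One-Dimensional Tail Comparison}

\begin{lemma}\label{lem:gamma}
\leavevmode
\begin{itemize}
\item[(i)] For every $k$ and $\eps>0$, we have $\Gamma_k(\delta)\le(1+\eps)\theta_k/\delta$ for all small enough $\delta$.
\item[(ii)] Let $R\ge2+\sqrt{2\ln(1/\delta)}$ and $k\ge R^2/4+\pi^2$, and put $\Delta=\pi/\sqrt{k-R^2/4}$. Then
\[
\Gamma_k(\delta)\le e^{4\Delta(R+1)}\big/\big(1-\tail(R-2)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $A,B\in\cM_k(\zeta)$. In this proof $o(1)$ refers to $\zeta\to0$.

(i) Let $p(z)=\prod_{j<k}(z-z_j)/(z_k-z_j)$. Choose $s<z_k$ so close to $z_k$ that $p^2\ge1/(1+\eps)$ on $[s,\infty)$. By Fact~\ref{fact:gh}(i), the Gaussian means of $p^2$ and $(z-s)p^2$ are $\theta_k$ and $(z_k-s)\theta_k$. For $t\ge s$, Markov's inequality gives
\[
A([t,\infty))\le(1+\eps)\theta_k+o(1).
\]
For $t<s$, note that $(z-s)p(z)^2\le C(1+|z|)^{2k-1}\mathbf 1[z\ge t]$, where $C$ depends only on $k$ and $s$. The moment of degree $2k$ of $B$ is bounded, so H\"older's inequality gives
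\[
(z_k-s)\theta_k-o(1)\le C'\,B([t,\infty))^{1/(2k)}.
\]
Hence $B([t,\infty))\ge c$ for some $c=c(k,\eps)>0$. Altogether $\Gamma_k(\delta)\le\max\{(1+\eps)\theta_k/\delta,\,1/c\}$.

(ii) Note that $\Delta\le1$. Suppose first that $|t|\le R-2$. By Fact~\ref{fact:gh}(iii), each of $(t-2\Delta,t)$ and $(t,t+2\Delta)$ contains two nodes. Integrate $p_i^+$ against $A$ for the largest node $z_i<t$. Integrate $p_j^-$ against $B$ for the smallest node $z_j>t$. With~\eqref{eq:cms}, this gives
\begin{align*}
A([t,\infty))&\le\tail(z_{i-1})+o(1)\le\tail(t-2\Delta)+o(1),\\
B([t,\infty))&\ge\tail(z_{j+1})-o(1)\ge\tail(t+2\Delta)-o(1).
\end{align*}
The Mills ratio bound $|(\ln\tail)'(z)|\le|z|+1$ shows that $\ln\tail$ is $(R+1)$-Lipschitz on $[-R,R]$. So the ratio of the two tails is at most $e^{4\Delta(R+1)}+o(1)$.

The other thresholds follow by monotonicity. If $t>R-2$, then $A([t,\infty))\le e^{2\Delta(R+1)}\tail(R-2)+o(1)$, and $\tail(R-2)\le\delta$. If $t<2-R$, then $B([t,\infty))\ge e^{-2\Delta(R+1)}(1-\tail(R-2))-o(1)$.
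\end{proof}

\subsection{The Method and Proof of Theorem~\ref{thm:alg}}

Write $\Gamma=\Gamma_k(\delta)$. Choose $\eta\in(0,1)$ with $(1+\eta)^{-3}\ge1-\eps$, and then $\zeta>0$ with $\Gamma_k(\delta,\zeta)\le(1+\eta)\Gamma$. Put
\[
r=\frac{\alpha}{(1+\eta)^3\,\Gamma},\qquad N=\lceil d^k\ln^2d\rceil .
\]
Let $\varphi(x)$ be the vector of all orthonormal Hermite polynomials of degree at most $k$ in $d$ variables. Call a nonempty set of points \emph{regular} if the average of $\varphi(x)\varphi(x)^\top$ over it is within $\zeta$ of the identity in operator norm. The \emph{score} of $(x,y)$ is $|y-\widehat\mu(x)|$.

\medskip
\noindent\textbf{Base Method:}
\begin{enumerate}
\item Draw $N$ samples. Let $\widehat q$ and $\overline q$ be the smallest numbers exceeded by at most an $r$-fraction and an $(\alpha\delta/2)$-fraction of their scores, respectively.
\item Draw $N$ more samples. Call one of them \emph{missed} if its score exceeds $\widehat q$.
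\item Check that the second batch is regular, that its missed points are regular, and that the missed points form at most a $(1+\eta)r$-fraction of it.
\item If all checks pass, output $\C(x)=[\widehat\mu(x)-\widehat q,\ \widehat\mu(x)+\widehat q]$. Otherwise use $\overline q$ in place of $\widehat q$.
\end{enumerate}

\begin{lemma}\label{lem:sound}
For $d\ge d_0(k,\alpha,\delta,\eps)$, the base method is $(\alpha,\delta,\cH)$-valid.
\end{lemma}

\begin{proof}
Let $Q$ be any distribution. Let $E$ be the set of $(x,y)$ whose score exceeds $\widehat q$, and let $\widehat Q$ be the empirical law of the second batch. Since $N/d\to\infty$, the Vapnik--Chervonenkis theorem shows that the following hold with probability $1-o(1)$. All error terms are uniform in $Q$ and $\widehat\mu$.
\begin{itemize}
\item A fresh score exceeds $\overline q$ with probability at most $\alpha\delta/2+o(1)$.
\item For all $H\in\cH$, both $|\widehat Q(H)-Q(H)|$ and $|\widehat Q(H\cap E)-Q(H\cap E)|$ are $o(1)$.
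\end{itemize}
Fix such a sample, and a halfspace $H=\{v\cdot x\ge t\}$ with $\|v\|=1$ and $Q(H)\ge\delta$. If a check fails, the miss probability given $X\in H$ is at most $\alpha/2+o(1)$.

Suppose all checks pass. The functions $h_j(v\cdot x)$, for $j\le k$, are orthonormal under $N(0,I)$ and lie in the span of $\varphi$. So the empirical laws of $v\cdot x$ over the missed points and over the whole batch both belong to $\cM_k(\zeta)$. Therefore
\[
\widehat Q(H\cap E)\le(1+\eta)r\cdot\Gamma_k(\delta,\zeta)\max\{\delta,\widehat Q(H)\}\le\frac{\alpha}{1+\eta}\big(Q(H)+o(1)\big).
\]
In both cases the miss probability given $X\in H$ is at most $\alpha/(1+\eta)+o(1)$. Adding the $o(1)$ probability of an exceptional sample leaves it below $\alpha$.
\end{proof}

\begin{lemma}\label{lem:complete}
Under the hypotheses of Theorem~\ref{thm:alg}(b), the base method has length $\Lambda(r)+o(1)$.
\end{lemma}

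\begin{proof}
The scores converge in law to $|\xi|$. By symmetry and unimodality, $|\xi|$ has the unique $(1-r)$-quantile $\Lambda(r)/2$. So $\widehat q\to\Lambda(r)/2$ in probability. Condition on a first batch with $\widehat q=\Lambda(r)/2+o(1)$.

With probability $1-o(1)$, every point of the second batch has $\|x\|^2\le2d$. For such points $\|\varphi(x)\|^2=O(d^k)$, because $h_j(z)^2=O((1+z^2)^j)$. Let
\[
g(x)=\mathbf 1[\|x\|^2\le2d]\cdot\Pr[\text{missed}\mid X=x].
\]
Since $\widehat\mu(X)-\mu(X)\to0$ in probability and $\xi$ has a density, $\|g-r\|_2=o(1)$ in the Gaussian $L_2$ norm. For a unit vector $u$, hypercontractivity~\cite{OD14} gives $\E(u\cdot\varphi)^4\le9^k$. By Cauchy--Schwarz,
\[
\big\|\E[g(X)\varphi(X)\varphi(X)^\top]-rI\big\|\le3^k\|g-r\|_2=o(1).
\]
The matrices $\mathbf 1[\text{missed},\,\|X\|^2\le2d]\,\varphi(X)\varphi(X)^\top$ are independent and positive semidefinite. They have dimension and norm $O(d^k)$, and their mean has norm at most $1$. By the matrix Bernstein inequality~\cite{Tro15}, the expected distance of their average from its mean is $O(\sqrt{d^k\log d/N})=o(1)$.

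So with probability $1-o(1)$ this average is $rI+o(1)$ in operator norm. Its entry for the constant polynomial is the fraction of missed points. Hence the second and third checks pass. The same argument without the factor for being missed shows that the first check passes.

Thus the width is $\Lambda(r)+o(1)$ with probability $1-o(1)$. By Markov's inequality, the width is always at most a constant times the average score in the first batch. Each score is at most $|\xi|+|\widehat\mu(X)-\mu(X)|$. The first term is integrable with a fixed law, and the second has mean $o(1)$. So the exceptional event contributes $o(1)$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose $\tau<\alpha$ that attains the infimum defining $L_\alpha((1-\eps)/\Gamma)$ to within $\eps/2$. The endpoint $\tau=\alpha$ can be avoided because $\Lambda$ is nonincreasing. With probability $\tau$, output the empty set. Otherwise run the base method at level $\alpha'=(\alpha-\tau)/(1-\tau)$, or output $\R$ if $d$ is too small for Lemma~\ref{lem:sound}.

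On every halfspace of mass at least $\delta$, the miss probability is at most $\tau+(1-\tau)\alpha'=\alpha$. By Lemma~\ref{lem:complete}, the length on $P$ is at most $(1-\tau)\Lambda((1-\eps)\alpha'/\Gamma)+o(1)$.
\end{proof}

\subsection{The Cost of Approaching the Oracle}

In the final statement we fix $\delta$ and let $d\to\infty$. The terms $o(1)$ refer to $\delta\to0$.

\begin{corollary}\label{cor:threshold}
Fix $\alpha$, $c>0$ and a small $\eps>0$. Let $\delta$ be small and $n=d^{c\ln(1/\delta)}$. Consider $(\alpha,\delta,\cH)$-valid methods, and a model as in Theorem~\ref{thm:alg}(b).
\begin{itemize}
\item[(a)] If $c<1/2$, SQ methods with sample size $n$ and $2^{d^{\gamma}}$ queries, for some $\gamma=\gamma(c,\delta,\eps)>0$, have length at least $L_{\alpha+\eps}(\delta^{1-2c-o(1)})$. A polynomial-time method with $n$ samples has length at most $L_\alpha(\delta^{1-2c+o(1)})+\eps$.
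\item[(b)] If $c>1/2$, a polynomial-time method with $n$ samples has length at most $L_\alpha(\beta_c)+\eps$, where $\beta_c>0$ depends only on $c$.
\item[(c)] Length $L_\alpha(1-\eps)+\eps$ is attainable with $d^{O(\eps^{-2}\log(1/(\eps\delta)))}$ samples and time.
\end{itemize}
\end{corollary}

\begin{proof}
Write $s=\ln(1/\delta)$. For the lower bound, apply Theorem~\ref{thm:sq} with $k=\lfloor cs\rfloor$, decreasing its parameter $\eps$ so that $cs\le k+1-\eps$. Here $\theta_k=\delta^{2c+o(1)}$.

For the upper bounds in (a) and (b), apply Theorem~\ref{thm:alg} with $k=\lceil cs\rceil-1$. If $c>1/2$, use Lemma~\ref{lem:gamma}(ii) with $R=2+\sqrt{2s}$. Then $\Delta(R+1)\to\pi\sqrt{2/(c-1/2)}$, so $\Gamma_k(\delta)$ is bounded in terms of $c$.

If $c<1/2$, fix $\kappa\in(0,2c)$ and let $\delta'=\delta^{2c-\kappa}\ge\delta$. Then $k/\ln(1/\delta')$ tends to a limit above $1/2$, so the same calculation bounds $\Gamma_k(\delta')$ by a constant. Directly from the definition,
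\[
\Gamma_k(\delta)\le(\delta'/\delta)\,\Gamma_k(\delta')=O(\delta^{2c-\kappa-1}).
\]
Since $\kappa$ is arbitrary, this proves (a).

For (c), take $R=2+\sqrt{2\ln(1/(\eps\delta))}$ and $k=\lceil R^2/\eps^2\rceil$. Lemma~\ref{lem:gamma}(ii) gives $\Gamma_k(\delta)\le1+O(\eps)$, and we rescale $\eps$.
\end{proof}

\end{document}
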